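\documentclass[12pt]{amsart}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{ex}{Example}

\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\Rm}{Rm}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Op}{Op}
\def\la{\lambda}
\def\eps{\varepsilon}
\def\bra{\langle}
\def\ket{\rangle}
\def\Z{\mathbb{Z}}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\SS{\mathbb{S}}
\def\bE{\mathbb{E}}
\def\cE{\mathcal{E}}
\def\cD{\mathcal{D}}
\def\cH{\mathcal{H}}
\def\cO{\mathcal{O}}
\def\cX{\mathcal{X}}
\def\one{\mathbf{1}}
\def\dH{d_{\mathrm{H}}}
\def\dTV{d_{\mathrm{TV}}}
\numberwithin{equation}{section}

\title[Local universality in total variation]{Local universality in total variation for determinantal point processes on closed Riemannian manifolds}
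\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Let $\cX_\la$ be the determinantal point process of the Laplace eigenfunctions with eigenvalue at most $\la^2$ on a closed Riemannian manifold of dimension $m\ge2$. We prove that, after magnification by $\la$ in normal coordinates, its restriction to the ball of radius $R\ge1$ is within $CR^{(m+1)/2}(\la^{-1}+R^2\la^{-2})$ of the universal Euclidean process in Hellinger and total variation distance. We also prove quantitative asymptotic independence at distinct points. The bound has the optimal order on round spheres, for $\la$ away from $m/2+\Z$. At every point of nonzero curvature of a surface, the critical radius is $\la^{4/7}$. On round spheres of dimension $m\ge4$ we compute the limit of the total variation distance at radii of order $\la^{2/(m+1)}$.
\end{abstract}
\maketitle

\section{Introduction}

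Throughout, $(M,g)$ is a smooth closed Riemannian manifold of dimension $m\ge2$, with distance $d_g$ and Laplace-Beltrami operator $\Delta_g$. Let $E_\la$ be the spectral projection of $-\Delta_g$ on $[0,\la^2]$. Its kernel defines a determinantal point process (DPP) $\cX_\la$ on $M$, with correlation functions $\det(E_\la(x_i,x_j))$ relative to $\vol_g$. By H\"ormander's pointwise Weyl law \cite{H68}, the density of $\cX_\la$ is
\begin{equation}\label{eq:weyl}
E_\la(x,x)=\kappa_m\la^m+O(\la^{m-1}),\qquad \kappa_m=(2\pi)^{-m}|B_1|,
\end{equation}
uniformly in $x$. Here $B_R=\{u\in\R^m:|u|<R\}$.

\begin{ex}\label{ex:sphere}
On the unit sphere $\SS^m$, $\cX_\la$ is the harmonic ensemble. Let $n$ be the largest integer with $n(n+m-1)\le\la^2$, and put $\theta_\la=n+m/2-\la$. Then $|\theta_\la|\le1/2+O(\la^{-1})$. Expanding the Poisson kernel in Gegenbauer polynomials gives
\begin{equation}\label{eq:gegen}
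E_\la(x,y)=\frac{1}{\vol(\SS^m)}\big(C_n^{(m+1)/2}+C_{n-1}^{(m+1)/2}\big)(\cos d_g(x,y)).
\end{equation}
At $x=y$ the two terms equal $\binom{n+m}{m}$ and $\binom{n+m-1}{m}$, so
\begin{equation}\label{eq:spheredensity}
E_\la(x,x)=\kappa_m(\la+\theta_\la)^m(1+O(\la^{-2})).
\end{equation}
\end{ex}

For $p\in M$, identify $T_p^*M\cong T_pM$ with $\R^m$ by an orthonormal frame, and set
\[
\Xi_{\la,p}=\sum_{x\in\cX_\la,\ d_g(x,p)<\mathrm{inj}(M)}\delta_{\la\exp_p^{-1}(x)} .
\]
Let $\Xi$ be the DPP on $\R^m$ with kernel $K(u-v)$, where
\[
K(w)=\frac1{(2\pi)^m}\int_{B_1}e^{i\xi\cdot w}\,d\xi=\frac{J_{m/2}(|w|)}{(2\pi|w|)^{m/2}} .
\]
Katori and Shirai \cite[Theorem 1]{KS} proved that $\Xi_{\la,p}\to\Xi$ weakly as $\la\to\infty$. We ask on how large a ball the two processes can be coupled so that they coincide with high probability.

For random elements with laws $\mu,\nu$, write $\dTV=\sup_A|\mu(A)-\nu(A)|$ and $\dH=\|\sqrt{d\mu}-\sqrt{d\nu}\|_{L^2}$. Then $\dTV\le\dH\le\sqrt2$. The main result is as follows.

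\begin{thm}\label{thm:main}
There is $C=C(M,g)$ with the following property. Let $\la,R\ge1$ and $0<s\le1$, and let $p_1,\dots,p_k\in M$ have mutual distances at least $s$. If $\Xi^1,\dots,\Xi^k$ are independent copies of $\Xi$, then
\[
\dH\Big((\Xi_{\la,p_l}|_{B_R})_{l=1}^k,\ (\Xi^l|_{B_R})_{l=1}^k\Big)
\le C\sqrt k\,R^{\frac{m+1}2}\Big(\frac1{s\la}+\frac{R^2}{\la^2}\Big).
\]
\end{thm}

For a single point, this gives $D_p(\la,R)\le C\eps(\la,R)$, where
\[
D_p(\la,R)=\dTV(\Xi_{\la,p}|_{B_R},\Xi|_{B_R}),\qquad
\eps(\la,R)=\frac{R^{(m+1)/2}}{\la}+\frac{R^{(m+5)/2}}{\la^2}.
\]
The first term comes from the Weyl remainder and the second from curvature. Neither can be improved in general.

\begin{thm}\label{thm:lower}
For $p\in M$ there are $c,C>0$ such that
\[
D_p(\la,R)\ge c\min\{1,\eps(\la,R)\},\qquad D_p(\la,R)\ge1-Ce^{-c\eps(\la,R)}
\]
whenever $1\le R\le c\la$ and one of the following holds:
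\begin{itemize}
\item[(a)] $\Ric_p\ne0$ and $R\ge C\sqrt\la$;
\item[(b)] $M=\SS^m$ and $\mathrm{dist}(\la-m/2,\Z)\ge1/4$.
\end{itemize}
\end{thm}

Condition (b) covers all large eigenvalues $\la$ of $\sqrt{-\Delta_g}$ on $\SS^m$. Put
\[
R_c=\la^{4/7}\quad(m=2),\qquad R_c=\la^{2/(m+1)}\quad(m\ge3).
\]
If $R/R_c\to0$, then $D_p(\la,R)\to0$ on every manifold. If $R/R_c\to\infty$, then $D_p(\la,R)\to1$ in case (b), and also at every point with $\Ric_p\neq0$ when $m=2$ or $3$. Here we use that $D_p$ is nondecreasing in $R$. On spheres of higher dimension the transition can be computed.

\begin{thm}\label{thm:profile}
Let $M=\SS^m$ with $m\ge4$. Suppose that $\la\to\infty$, $R^{(m+1)/2}/\la\to t\in(0,\infty)$ and $\mathrm{dist}(\la-m/2,\Z)\to\theta$. Then
\[
D_p(\la,R)\to\erf\Big(\frac{\theta t}{2}\sqrt{\frac{m}{(m+1)!}}\Big),
\qquad \erf(x)=\frac2{\sqrt\pi}\int_0^xe^{-y^2}dy .
\]
\end{thm}

The proof in \cite{KS} uses the convergence of the rescaled kernel on fixed compact sets, at rate $O(\la^{-1})$ \cite{H68,CH15}. Deleporte and Lambert \cite{DL} obtained the same rate in the bulk for semiclassical Schr\"odinger operators, together with edge universality and a central limit theorem for mesoscopic linear statistics. For $m=1$, which we leave aside, $\cX_\la$ is the circular unitary ensemble, and Meckes and Meckes \cite{MM} compared its counting statistics quantitatively with those of the sine process. We know of no earlier comparison of the full laws on balls of critical size for $m\ge2$. Theorem~\ref{thm:main} also answers the third question of \cite[Section 4]{KS} at the level of finite-dimensional distributions: the limits at distinct points are independent. For fixed $k$ and $R$, it suffices that $s\la\to\infty$.

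Convergence of kernels in trace norm cannot reach $R_c$. In case (b) with $m\ge3$ and $\la^{1/m}\ll R\ll R_c$, the expected numbers of points in $B_R$ differ by an unbounded amount, of order $R^m/\la$. Instead we show that, up to a second order error, the difference of the kernels has its frequencies on the unit sphere. Such an operator agrees on $B_R$ with an infinitesimal rotation of the Paley-Wiener space, and the cost of a rotation is a Hilbert-Schmidt norm.

\section{Determinantal point processes}

\subsection{Definition}

General references are \cite{HKPV,ST}. We denote the trace, Hilbert-Schmidt and operator norms by $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$. Inner products are linear in the first variable.

Let $W$ be a finite disjoint union of Euclidean balls. A trace class operator $0\le A\le1$ on $L^2(W)$ determines a law $\mu_A$ on finite configurations, with correlation functions $\rho_n=\det(A(x_i,x_j))_{i,j=1}^n$. Equivalently,
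\begin{equation}\label{eq:fredholm}
\bE\prod_xh(x)=\det(1+(h-1)A)
\end{equation}
for bounded $h$. One can sample $\mu_A$ by keeping each eigenfunction independently, with probability equal to its eigenvalue, and then sampling the DPP of the resulting projection \cite{HKPV}. For a projection of rank $n$, the density is the squared modulus of a normalized $n\times n$ Slater determinant.

The map $A\mapsto\mu_A$ is the restriction of an entire map from the trace class to finite complex measures with the variation norm. Indeed, the singular value decomposition and the Cauchy-Binet formula give $\|\rho_n\|_{L^1}\le\|A\|_1^n$, and the density of $\mu_A$ on $W^n$ is $\frac1{n!}\sum_{j\ge0}\frac{(-1)^j}{j!}\int_{W^j}\rho_{n+j}$.

\subsection{Hellinger distance between DPPs}

The next lemma is the counterpart for DPPs of the overlap estimates for quasi-free fermionic states \cite{PS,Hol}. See \cite{Bar} for related Hellinger bounds.

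\begin{lem}\label{lem:sqrt}
For trace class $0\le A,B\le1$,
\[
\dH(\mu_A,\mu_B)^2\le2\|\sqrt A-\sqrt B\|_2^2+2\|\sqrt{1-A}-\sqrt{1-B}\|_2^2 .
\]
\end{lem}

\begin{proof}
Suppose first that the ranges of $A$ and $B$ lie in a subspace $F\cong\C^n$. The map $V_Af=(\sqrt Af,\sqrt{1-A}f)$ is an isometry from $F$ to $L^2(W)\oplus F\cong L^2(W\sqcup\{1,\dots,n\})$. The DPP of the projection $V_AV_A^*$ restricts to $\mu_A$ on $W$. The Slater determinants of $V_A$ and $V_B$ have inner product of modulus $\prod_j\sigma_j$, where $\sigma_j\in[0,1]$ are the singular values of $V_A^*V_B$. Restriction does not increase $\dH$, so
\[
\tfrac12\dH^2\le1-\prod_j\sigma_j\le\sum_j(1-\sigma_j^2)=\|(1-V_AV_A^*)V_B\|_2^2\le\|V_A-V_B\|_2^2 .
\]
In general, truncate the spectral decompositions of $A$ and $B$. The laws converge in total variation by the sampling rule above, and the right side converges as well.
\end{proof}

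\begin{lem}\label{lem:perturb}
Let $\iota$ be the inclusion of $L^2(W)$ in a Hilbert space $H$, and let $P$ be an orthogonal projection on $H$ with $A_0=\iota^*P\iota$ of trace class. Suppose that $0\le A\le1$ and
\[
A=A_0+ZP\iota+\iota^*PZ^*+D,
\]
where $Z:H\to L^2(W)$ is Hilbert-Schmidt and $D$ is of trace class. Then, with an absolute constant $C$,
\[
\dH(\mu_A,\mu_{A_0})^2\le C\big(\|Z\|_2^2+\|D\|_1+\|Z\iota+\iota^*Z^*\|_1\big).
\]
\end{lem}

\begin{proof}
Put $Q=1-P$ and $|X|=(X^*X)^{1/2}$. Then $\sqrt{A_0}=|P\iota|$ and $\sqrt{1-A_0}=|Q\iota|$, while
\begin{align*}
A&=|P(\iota+Z^*)|^2-ZPZ^*+D,\\
1-A&=|Q(\iota+Z^*)|^2-ZQZ^*-D-(Z\iota+\iota^*Z^*).
\end{align*}
Combine Lemma~\ref{lem:sqrt} with two inequalities for bounded operators: $\|\sqrt X-\sqrt Y\|_2^2\le\|X-Y\|_1$ for $X,Y\ge0$ \cite{PS}, and $\||X|-|Y|\|_2\le\sqrt2\|X-Y\|_2$ \cite{AY}.
\end{proof}

\subsection{Perturbations of the Paley-Wiener projection}

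Let $W_R=\{1,\dots,k\}\times B_R$ and $H=L^2(\R^m;\C^k)$. From now on $P$ is the Fourier multiplier $\one_{B_1}$, $Q=1-P$, and $\iota$ is the inclusion of $L^2(W_R)$. Thus $\mu_{A_0}$ is the law of $(\Xi^l|_{B_R})_{l=1}^k$.

Write $\Sigma=\SS^{m-1}$. For $x=(l,u)$, let $e_x\in L^2(\Sigma;\C^k)$ have $l$-th component $(2\pi)^{-m/2}e^{-i\omega\cdot u}$ and all other components zero. Put $rx=(l,ru)$ and $\cE\psi(x)=\bra\psi,e_x\ket$. Note that $(\Delta+1)\cE\psi=0$. For an operator $G$ defined on smooth functions on $\Sigma$, we write $\cE G\cE^*$ for the operator on $L^2(W_R)$ with kernel $\bra Ge_y,e_x\ket$.

The following lemma is a localized form of the commutator with the generator of dilations, familiar from scattering theory.

\begin{lem}\label{lem:fermi}
Let $R\ge1$, and let $G:C^\infty(\Sigma;\C^k)\to L^2(\Sigma;\C^k)$ be symmetric, with $\|G\psi\|\le\eta(\|\psi\|+R^{-2}\|\psi\|_{H^2})$. Then there is $Z:H\to L^2(W_R)$ such that
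\[
ZP\iota+\iota^*PZ^*=\cE G\cE^*,\quad Z\iota+\iota^*Z^*=0,\quad\|Z\|_2^2\le C_mkR^{m+1}\eta^2 .
\]
\end{lem}

\begin{proof}
Take a smooth real function $\beta$ supported in $|r-1|\le1/(2R)$, with $\beta(1)=1$, $|\beta|\le1$ and $|\beta'|\le CR$. Put $\psi_{x,r}=\beta(r)e_{rx}$. For $x\in W_R$ we have $\|G\partial_r\psi_{x,r}\|\le CR\eta$. With $\widehat f$ the unitary Fourier transform, define
\[
Zf(x)=\int_0^\infty\beta(r)\big\bra\widehat f(r\,\cdot),G\partial_r\psi_{x,r}\big\ket\,dr .
\]
Plancherel's theorem gives
\[
\|Z\|_2^2=\int_{W_R}\int_0^\infty\beta(r)^2r^{1-m}\|G\partial_r\psi_{x,r}\|^2\,dr\,dx\le CkR^{m+1}\eta^2 .
\]
Since $\widehat{\iota f}(r\,\cdot)=\int f(y)e_{ry}\,dy$ and $G$ is symmetric, $Z\iota+\iota^*Z^*$ has kernel
$\int_0^\infty\partial_r\bra G\psi_{y,r},\psi_{x,r}\ket\,dr=0$.
Inserting $P$ restricts this integral to $(0,1)$, and its value becomes $\bra Ge_y,e_x\ket$.
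\end{proof}

\section{Proof of the main theorem}\label{sec:proof}

We use the following known results. Let $\Theta(x,y)$ be the volume density at $x$ in normal coordinates centered at $y$, and let $\cD=-(2r)^{-1}\partial_r$. For an even function $F$, put $K_F(z)=(2\pi)^{-m}\int e^{i\xi\cdot z}F(|\xi|)\,d\xi$. This is radial, and we also regard it as a function of $|z|$.

\begin{thm}[\cite{Be,H68,So14,So16}]\label{thm:known}
{\rm(i)} The kernel of $\cos(t\sqrt{-\Delta_g})$ is supported in $d_g(x,y)\le|t|$. There are $t_0>0$, $N_0$ and smooth functions $\alpha_\nu$, with $\alpha_0=\Theta^{-1/2}$, such that for $|t|,d_g(x,y)\le t_0$ it equals, as a distribution,
\[
\sum_{\nu=0}^{N_0}\alpha_\nu(x,y)K_{\cD^\nu\cos(t\,\cdot)}(d_g(x,y))+q(t,x,y),
\]
where $q\in C^{2m+2}$ and $q(0,x,y)=0$.

{\rm(ii)} Let $\Pi_n$ be the spectral projection of $\sqrt{-\Delta_g}$ on $[n,n+1)$, $n\ge0$. Then $\Pi_n(x,x)\le C(1+n)^{m-1}$. For every geodesic ball $\mathcal B$ of radius $r$,
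$\|\one_{\mathcal B}\Pi_n\|_\infty^2\le C(r+(1+n)^{-1})$.
\end{thm}

Part (i) is the Hadamard parametrix; see \cite[Chapters 2 and 3]{So14}. The first bound in (ii) follows from \eqref{eq:weyl}. The second is proved in \cite[Section 4]{So16}; see also \cite[Lemma 4.1]{HT}.

Fix a sufficiently small $c_0=c_0(M,g)<1/5$, and put
\[
L=c_0s\la,\qquad\delta=R^2/\la^2,\qquad\eta=L^{-1}+\delta .
\]
We assume $R\eta\le1$ in this section, since Theorem~\ref{thm:main} is trivial otherwise. Thus $1\le R\le T_*:=\min\{L,\la^{2/3}\}$. For $T\le2L$, define $\Phi_T:L^2(M)\to L^2(W_T)$ by
\[
\Phi_T\phi(l,u)=\la^{-m/2}\Theta(x,p_l)^{1/2}\phi(x),\qquad x=\exp_{p_l}(u/\la).
\]
The $k$ geodesic balls involved are more than $L/\la$ apart. By a change of variables, the law of $(\Xi_{\la,p_l}|_{B_R})_l$ is $\mu_A$ with $A=\Phi_RE_\la\Phi_R^*$.

As in the proof of the Weyl law, we smooth the spectral cutoff. Fix a real even Schwartz function $\rho$ with integral $1$ and Fourier support in $[-1,1]$. Set
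\[
f(r)=\int_{-1}^1L\rho(L(r-t))\,dt,\qquad h=\one_{[-1,1]}-f,\qquad\Lambda=\la^{-1}\sqrt{-\Delta_g},
\]
so that $E_\la=f(\Lambda)+h(\Lambda)$. Call $\psi$ \emph{concentrated} if $|\psi(r)|\le C_N(1+L|r-1|)^{-N}$ for all $r\ge0$ and all $N$. The functions $h$ and $L^{-\nu}\cD^\nu f$, $\nu\ge1$, are concentrated; near $r=0$ this uses that $f$ is even. Fourier inversion gives
\begin{equation}\label{eq:wave}
f(\Lambda)=\frac1\pi\int_{|t|\le L/\la}\frac{\sin\la t}{t}\,\widetilde\rho(\la t/L)\cos(t\sqrt{-\Delta_g})\,dt,
\end{equation}
where $\widetilde\rho(t)=\int\rho(r)e^{-itr}dr$. Hence $\Phi_Rf(\Lambda)\Phi_R^*$ is block diagonal.

We first study the block at one point $p=p_l$. Write
\[
x=\exp_p(u/\la),\quad y=\exp_p(v/\la),\quad w=u-v,
\]
and $a_\nu(u,v)=(\Theta(x,p)\Theta(y,p))^{1/2}\alpha_\nu(x,y)$. We write $a=\cO(\gamma)$ if $|\partial_{u,v}^\alpha a|\le C\gamma R^{-|\alpha|}$ on $B_{2R}\times B_{2R}$ for $|\alpha|\le2m+1$. For example, a smooth function of $(u/\la,v/\la)$ vanishing to order $j$ at the origin is $\cO((R/\la)^j)$. We write $O_1(\gamma)$ for an operator of trace norm at most $C\gamma$. On $L^2(B_R)$, uniformly in $\xi$,
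\begin{equation}\label{eq:trace}
a=\cO(\gamma)\quad\Longrightarrow\quad a(u,v)e^{i\xi\cdot w}=O_1(\gamma R^m).
\end{equation}
To see this, cut $a$ off outside $B_R\times B_R$ and expand it in a Fourier series on a cube of side $4R$. The coefficients are $O(\gamma(1+|n|)^{-2m-1})$, $n\in\Z^{2m}$, and each exponential gives an operator of rank one and norm $|B_R|$.

Let $\Rm$ be the curvature at $p$, viewed as a symmetric form on $2$-vectors, with the sign that is positive on spheres. With $L_{ab}=-i(\omega_a\partial_b-\omega_b\partial_a)$, define the symmetric operator
\[
G_p=-\frac1{6\la^2}\sum_{a<b,\ c<d}\Rm_{abcd}L_{ab}L_{cd}\quad\text{on }C^\infty(\Sigma).
\]
It satisfies $\|G_p\psi\|\le C\delta R^{-2}\|\psi\|_{H^2}$.

\begin{lem}\label{lem:curv}
There is a real symmetric matrix $\Gamma(u,v)=\cO(\delta)$ such that $z=w+\Gamma w$ has length $\la d_g(x,y)$. Moreover,
\[
a_0K(z)=K(w)+\cE G_p\cE^*+O_1\big(R^{m+1}\delta(\la^{-1}+\delta)\big).
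\]
\end{lem}

\begin{proof}
We use the standard expansions in normal coordinates
\begin{align*}
d_g(\exp_pX,\exp_pY)^2&=|X-Y|^2-\tfrac13\Rm(X\wedge Y,X\wedge Y)+O(|(X,Y)|^5),\\
\Theta(\exp_pX,\exp_pY)&=1-\tfrac16\Ric_p(X-Y,X-Y)+O(|(X,Y)|^3).
\end{align*}
The first remainder is smooth and vanishes to second order on $X=Y$. By Taylor's formula in $X$, it is a quadratic form in $X-Y$ whose coefficients are smooth and vanish to third order at the origin.

Define a symmetric matrix $\Gamma_0$ by $\xi\cdot\Gamma_0\xi=-\Rm(u\wedge\xi,v\wedge\xi)/(6\la^2)$. Since $u\wedge w=v\wedge w=-u\wedge v$, we get
\[
\la^2d_g(x,y)^2=w\cdot\big(I+2\Gamma_0+\cO(R\delta/\la)\big)w .
\]
Let $I+\Gamma$ be the positive square root of this symmetric matrix. Since $\tr\Gamma_0=-\Ric_p(u,v)/(6\la^2)$, the two expansions give
\begin{equation}\label{eq:gamma}
\Gamma=\Gamma_0+\cO(R\delta/\la),\qquad a_0=1+\tr\Gamma_0+\cO(R\delta/\la).
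\end{equation}

Put $b=\int_0^1e^{it\xi\cdot\Gamma w}dt$. As $R\delta\le1$, both $b-1$ and $\nabla_\xi b$ are $\cO(R\delta)$ for $|\xi|\le1$. Also $e^{i\xi\cdot z}-e^{i\xi\cdot w}=b\,\Gamma\xi\cdot\nabla_\xi e^{i\xi\cdot w}$. By the divergence theorem, $(2\pi)^m(K(z)-K(w))$ equals
\[
\int_\Sigma b\,(\omega\cdot\Gamma\omega)e^{i\omega\cdot w}d\omega-\int_{B_1}(b\tr\Gamma+\Gamma\xi\cdot\nabla_\xi b)e^{i\xi\cdot w}d\xi .
\]
In $a_0K(z)$, the two terms $\pm(\tr\Gamma_0)K(w)$ cancel. By \eqref{eq:gamma} and \eqref{eq:trace}, we are left with $K(w)+(2\pi)^{-m}\int_\Sigma(\omega\cdot\Gamma_0\omega)e^{i\omega\cdot w}d\omega$ and the stated error. The second term is the kernel of $\cE G_p\cE^*$, because $L_{ab}e_u=(u_a\omega_b-u_b\omega_a)e_u$.
\end{proof}

\begin{lem}\label{lem:smooth}
Let $c_h=\int_0^\infty h(r)r^{m-1}dr=O(L^{-1})$. The block of $\Phi_Rf(\Lambda)\Phi_R^*$ at $p$ is
$K(w)+\cE(G_p-c_h)\cE^*+O_1(R^{m+1}\eta^2)$.
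\end{lem}

\begin{proof}
Insert Theorem~\ref{thm:known}(i) in \eqref{eq:wave}. Since $q/t\in C^{2m+1}$, the kernel of the block is
\[
a_0K(z)-a_0K_h(z)+\sum_{\nu=1}^{N_0}\la^{-2\nu}a_\nu K_{\cD^\nu f}(z)+\cO(\la^{-m}).
\]
We have $e^{i\xi\cdot\Gamma w}=1+\cO(R\delta(1+|\xi|)^{2m+2})$. For concentrated $\psi$ and each $j$, we also have $\int(1+|\xi|)^j|\psi(|\xi|)|\,d\xi\le C_j/L$. By \eqref{eq:trace}, the $\nu$-th term of the sum is $O_1(R^m\la^{-2\nu}L^{\nu-1})$. So the sum and the last term are $O_1(R^m\la^{-2})$. In the same way, $a_0K_h(z)=K_h(w)+O_1(R^{m+1}\delta/L)$. Finally, since $R\le L$,
\[
\int_0^\infty h(r)r^{m-1}e^{i(r-1)\omega\cdot w}dr=c_h+\cO(R/L^2).
\]
Hence $K_h(w)=c_h\cE\cE^*+O_1(R^{m+1}/L^2)$. Now apply Lemma~\ref{lem:curv}.
\end{proof}

The operator $h(\Lambda)$ depends on the global geometry of $M$. We treat it by approximating eigenfunctions by functions in the range of $\cE$.

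\begin{lem}\label{lem:herglotz}
There are $b\ge8$ and $C$, depending only on $m$, with the following property. For each $T\ge b$ there is a linear map $\cH_T:L^2(B_T)\to L^2(\Sigma)$ with $\|\cH_T\|_\infty\le CT^{-1/2}$ and
\[
\|\phi-\cE\cH_T\phi\|_{L^2(B_{T/b})}\le b^{-m-4}\|\phi\|_{L^2(B_T)}+CT\|(\Delta+1)\phi\|_{L^2(B_T)}
\]
whenever the right side is finite.
\end{lem}

\begin{proof}
Let $Y$ be a normalized spherical harmonic of degree $j$, and put $\nu=j+m/2-1$. Then $\cE Y(r\omega)=i^jr^{1-m/2}J_\nu(r)Y(\omega)$, with squared norm $I_\nu(T)=\int_0^TJ_\nu(r)^2r\,dr$ on $B_T$. As $Y$ runs over an orthonormal basis, these functions are orthogonal on every centered ball. Their closed span in $L^2(B_T)$ is the kernel of $\Delta+1$.

Suppose $\nu\le T/4$. The function $y=\sqrt rJ_\nu$ solves $y''+qy=0$ with $q=1-(\nu^2-1/4)/r^2$. On $[T/2,\infty)$, $q$ is monotone with values in $[3/4,2]$. The energy $F=y'^2+qy^2$ satisfies $|F'|\le|q'/q|F$ and tends to $2/\pi$. So $F\ge c>0$ on this half-line. On $[T/2,T]$ we have $\int y'^2\le C\int(y^2+y''^2)\le C'\int y^2$. Therefore
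\begin{equation}\label{eq:low}
I_\nu(T)\ge cT .
\end{equation}

Suppose $\nu>T/4$. The function $\zeta=rJ_\nu'/J_\nu$ solves $r\zeta'=\nu^2-r^2-\zeta^2$ with $\zeta(0+)=\nu$. It cannot descend to $\nu/2$ on $(0,\nu/2]$, since its derivative would be positive there. Thus $r^{-\nu/2}J_\nu(r)$ is positive and increasing on $(0,T/8]$. If $b$ is large enough, it follows that
\begin{equation}\label{eq:high}
I_\nu(T/b)\le(8/b)^{\nu}I_\nu(T/8)\le(8/b)^{b/4}I_\nu(T)\le b^{-2m-8}I_\nu(T).
\end{equation}

Let $\Pi$ be the orthogonal projection in $L^2(B_T)$ onto the modes with $\nu\le T/4$. Let $\cH_T\phi$ be the combination of the corresponding harmonics with $\cE\cH_T\phi=\Pi\phi$. The norm bound follows from \eqref{eq:low}.

For $\psi\in C_c^\infty(B_T)$, integration by parts gives
\begin{align*}
\|\nabla\psi\|^2&=-\mathrm{Re}\bra(\Delta+1)\psi,u\cdot\nabla\psi+\tfrac m2\psi\ket,\\
\|\psi\|^2&=\|\nabla\psi\|^2+\bra(\Delta+1)\psi,\psi\ket .
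\end{align*}
Hence $\|\psi\|\le CT\|(\Delta+1)\psi\|$. By duality we can write $\phi=\phi_0+\phi_1$ on $B_T$, with $(\Delta+1)\phi_0=0$ and $\|\phi_1\|\le CT\|(\Delta+1)\phi\|$. Estimate $(1-\Pi)\phi_0$ by \eqref{eq:high}, and use $\|(1-\Pi)\phi_1\|\le\|\phi_1\|$.
\end{proof}

\begin{lem}\label{lem:remainder}
There is a self-adjoint operator $G_0$ on $L^2(\Sigma;\C^k)$ with $\|G_0\|_\infty\le C/L$ and
$\Phi_Rh(\Lambda)\Phi_R^*=\cE G_0\cE^*+O_1(kR^{m+1}\eta^2)$.
\end{lem}

\begin{proof}
Put $N_2(T)=(kT^m/L)^{1/2}$ and $N_\infty(T)=(T/L)^{1/2}$. We first show that, for real concentrated $\psi$ and $1\le T\le2L$,
\begin{equation}\label{eq:cluster}
\|\Phi_T\psi(\Lambda)\|_q\le CN_q(T),\qquad q\in\{2,\infty\}.
\end{equation}
Summing the first bound of Theorem~\ref{thm:known}(ii) over $n$ gives
\begin{equation}\label{eq:diag}
\psi^2(\Lambda)(x,x)\le C\la^m/L ,
\end{equation}
which proves the case $q=2$.

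For $q=\infty$, let $\varphi_0$ be the convolution of $(1+t^2)^{-1}$ with a nonzero, nonnegative, even Schwartz function with Fourier support in $[-1,1]$. Then $\varphi(r)=\varphi_0(L(r-1))+\varphi_0(L(r+1))$ is comparable to $(1+L|r-1|)^{-2}$ for $r\ge0$, so $\psi^2\le C\varphi$. By finite propagation speed, $\Phi_T\varphi(\Lambda)\Phi_T^*$ is block diagonal. In each block, the spectral interval $\Lambda\le1/2$ contributes at most $CL^{-2}$ to the norm. By Theorem~\ref{thm:known}(ii), the rest contributes at most $C(T/\la)\sum_n(1+L|n/\la-1|)^{-2}\le CT/L$. This proves \eqref{eq:cluster}.

Now put $U_T=\Phi_T|h|^{1/2}(\Lambda)$ and $\tau(T)=T/L+T^3/\la^2$, for $1\le T\le T_*$. On $W_{2T}$ we have $-\Phi_{2T}\Lambda^2=(\Delta+\mathcal V)\Phi_{2T}$, where $\mathcal V$ is a second order operator with coefficients $O(T^2/\la^2)$. Interior elliptic estimates on unit balls give, uniformly in $T$,
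\[
\|\phi\|_{H^2(W_T)}\le C\big(\|\phi\|_{L^2(W_{2T})}+\|(\Delta+\mathcal V)\phi\|_{L^2(W_{2T})}\big).
\]
Moreover $(\Delta+1)U_T=\Phi_T(1-\Lambda^2)|h|^{1/2}(\Lambda)-\mathcal VU_T$. Apply \eqref{eq:cluster} to the concentrated functions $|h|^{1/2}$, $r^2|h|^{1/2}$ and $L(1-r^2)|h|^{1/2}$. This yields
\begin{equation}\label{eq:defect}
T\|(\Delta+1)U_T\|_q\le C\tau(T)N_q(T),\qquad q\in\{2,\infty\}.
\end{equation}

Let $T_n=b^nR$, and let $n_*\ge0$ be the largest integer with $T_{n_*}\le T_*$. Since $1\le\tau(T_*)\le2$, we have $b^{-3}\le\tau(T_{n_*})\le2$. Letting $\cH_T$ act componentwise, define $V_n:L^2(M)\to L^2(W_{T_n})$ by
\[
V_{n_*}=U_{T_{n_*}},\qquad V_{n-1}=(V_n-\cE\cH_{T_n}V_n)|_{W_{T_{n-1}}}\quad(1\le n\le n_*).
\]
Then $(\Delta+1)V_n=(\Delta+1)U_{T_n}$. Put $x_n=\|V_n\|_q/(\tau(T_n)N_q(T_n))$. We have $x_{n_*}\le C$ by \eqref{eq:cluster}. Lemma~\ref{lem:herglotz} and \eqref{eq:defect} give
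\[
x_{n-1}\le b^{3+m/2}(b^{-m-4}x_n+C)\le\tfrac12x_n+C' .
\]
Hence $x_n\le C$ for all $n$ and both values of $q$.

Let $F=\sum_{n=1}^{n_*}\cH_{T_n}V_n$. Then $U_R=\cE F+V_0$ on $W_R$. Since $\tau(bT)\ge b\tau(T)$ and $\tau(R)=R\eta$,
\[
\|F\|_\infty\le CL^{-1/2}\sum_{n\le n_*}\tau(T_n)\le CL^{-1/2},\qquad\|V_0\|_2\le CR\eta N_2(R).
\]
With $S=(\sgn h)(\Lambda)$ we have $\Phi_Rh(\Lambda)\Phi_R^*=U_RSU_R^*$. Take $G_0=FSF^*$. The error has trace norm at most $2\|U_R\|_2\|V_0\|_2+\|V_0\|_2^2\le CkR^{m+1}\eta/L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:smooth} and~\ref{lem:remainder},
\[
A=A_0+\cE G\cE^*+O_1(kR^{m+1}\eta^2),\qquad G=G_0-c_h+\bigoplus_{l=1}^kG_{p_l}.
\]
The operator $G$ satisfies the hypothesis of Lemma~\ref{lem:fermi} with $C\eta$ in place of $\eta$. Lemma~\ref{lem:perturb} then gives $\dH(\mu_A,\mu_{A_0})^2\le CkR^{m+1}\eta^2$.
\end{proof}

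\section{Proofs of Theorems~\ref{thm:lower} and~\ref{thm:profile}}

In this section $k=1$.

\subsection{The lower bound}

Fix a real function $\chi\in C_c^\infty(B_1)$, and let $X=R^{-(m-1)/2}\sum_u\chi(u/R)$, the sum running over a configuration. Write $\bE_\la$ and $\bE_\infty$ for expectation under $\Xi_{\la,p}$ and $\Xi$. The next lemma combines a tail estimate found in \cite[Lemma 23]{GA} with a concentration bound of the type proved in \cite{BD,DL}. We include the argument.

\begin{lem}\label{lem:conc}
For $1\le R\le c_0\la$, both $\bE_\la e^{|X-\bE_\la X|}$ and $\bE_\infty e^{|X-\bE_\infty X|}$ are bounded by a constant depending only on $(M,g)$ and $\chi$.
\end{lem}

\begin{proof}
For $1/\la\le t\le c_0$, take $L=\la t$ in \eqref{eq:wave} and \eqref{eq:diag}. This gives
\[
\int_{d_g(x,y)>t}|E_\la(x,y)|^2\vol_g(dy)\le h^2(\Lambda)(x,x)\le C\la^{m-1}/t .
\]
For $t<1/\la$ the final bound follows from \eqref{eq:weyl}. Put $r=R/\la$ and $\phi=\chi(\exp_p^{-1}(\cdot)/r)$, extended by zero. The variance of $Y=\sum_{x\in\cX_\la}\phi(x)$ is
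\begin{align*}
\|(1-E_\la)\phi E_\la\|_2^2&=\frac12\iint|\phi(x)-\phi(y)|^2|E_\la(x,y)|^2\\
&\le Cr^m\int_0^r\frac{2t}{r^2}\,\frac{\la^{m-1}}t\,dt\le CR^{m-1}.
\end{align*}
The law of $\cX_\la$ reweighted by $e^{tY}$ is the DPP of the projection $P_t$ onto the range of $e^{t\phi/2}E_\la$. This projection satisfies
\[
(1-P_t)\phi P_t=(1-P_t)e^{t\phi/2}(1-E_\la)\phi E_\la e^{-t\phi/2}P_t .
\]
Hence $\partial_t^2\log\bE e^{tY}=\|(1-P_t)\phi P_t\|_2^2\le CR^{m-1}$ for $|t|\le1$. Integrating twice up to $t=\pm R^{-(m-1)/2}$ proves the first bound. For the second, fix $R$, let $\la\to\infty$, and use Theorem~\ref{thm:main}, \eqref{eq:weyl} and Fatou's lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $E_\la(x,x)=\kappa_m\la^m(1+r_\la(x))$, $\eps=\eps(\la,R)$ and $z=|\bE_\la X-\bE_\infty X|$. By the expansion of $\Theta$,
\[
z=\kappa_mR^{\frac{m+1}2}\Big|\int\chi(u)\Big(r_\la\big(\exp_p\tfrac{Ru}{\la}\big)-\frac\delta6\Ric_p(u,u)\Big)du+O\Big(\frac{R\delta}{\la}\Big)\Big| .
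\]
In case (a), choose $\chi$ with $\int\chi(u)\Ric_p(u,u)\,du\ne0$, and recall that $r_\la=O(1/\la)$. In case (b), $r_\la=m\theta_\la/\la+O(\la^{-2})$ is constant, $|\theta_\la|\ge1/4$, and $\Ric_p(u,u)=(m-1)|u|^2$. If $\delta\le1/\la$, use a fixed $\chi$ with $\int\chi=1$ and $\int\chi|u|^2=0$. Otherwise use one with $\int\chi=0$ and $\int\chi|u|^2=1$. In all cases $z\ge c\eps$, provided $R/\la$ is small enough and, in case (a), $R^2/\la$ is large enough.

Test whether $X$ exceeds the midpoint of the two means. Lemma~\ref{lem:conc} gives $D_p\ge1-Ce^{-z/2}$. This proves the second inequality, and also the first when $z$ exceeds a constant $z_0$.

If $z\le z_0$, then $X_0=X-\bE_\infty X$ has bounded fourth moment under both laws. Let $q_1,q_2$ be the densities of these laws with respect to a common measure. Two applications of the Cauchy-Schwarz inequality give
\[
z^2\le\int|q_1-q_2|\int X_0^2|q_1-q_2|\le2D_p\,\dH\Big(2\int X_0^4(q_1+q_2)\Big)^{1/2}.
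\]
By Theorem~\ref{thm:main}, $\dH\le C\eps$. Hence $D_p\ge c\eps$.
\end{proof}

\subsection{The critical radius on spheres}

We first show that only the shift $\theta_\la$ is visible at the critical radius.

\begin{lem}\label{lem:matched}
Let $M=\SS^m$, $m\ge4$ and $\la=n+m/2$ with $n\to\infty$ an integer. If $R\ge1$ and $R^{m+1}=O(\la^2)$, then $D_p(\la,R)\to0$.
\end{lem}

\begin{proof}
We use the notation of Section~\ref{sec:proof} with $s=1$. Since $m\ge4$, we have $R^2/\la\to0$. Hence $R^m/\la^2$ and $R^{m+1}\delta(\la^{-1}+\delta)$ tend to $0$.

The Dirichlet-Mehler formula \cite[(18.10.1)]{NIST} states that, for $0<d<\pi$,
\[
\frac{C_n^{(m+1)/2}(\cos d)}{C_n^{(m+1)/2}(1)}=\frac{c(m)}{\sin^md}\int_{-d}^de^{i(n+\frac{m+1}2)t}(\cos t-\cos d)^{\frac{m-1}2}dt .
\]
Take $d=d_g(x,y)=|z|/\la$. The image of Lebesgue measure on $B_1$ under $\xi\mapsto t=\xi\cdot z/\la$ has density proportional to $(d^2-t^2)^{(m-1)/2}$. Also $\alpha_0=(d/\sin d)^{(m-1)/2}$. So \eqref{eq:gegen} and \eqref{eq:spheredensity} give
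\[
A(u,v)=\frac{c_\la a_0}{(2\pi)^m}\int_{B_1}\beta\,e^{i\xi\cdot z}d\xi,
\]
where $c_\la=1+O(\la^{-2})$ is a constant and
\[
\beta=\Big(\frac d{\sin d}\Big)^{\frac{m+1}2}\Big(\frac{2(\cos t-\cos d)}{d^2-t^2}\Big)^{\frac{m-1}2}\Big(\cos\frac t2+\frac{im}{2\la}\sin\frac t2\Big).
\]
This is analytic in $(d^2,t)$ near the origin. Thus, with real constants $c_j$ depending only on $m$,
\[
\beta=1+\la^{-2}\big(c_1|w|^2+c_2(\xi\cdot w)^2+ic_3\,\xi\cdot w\big)+\cO(\delta^2).
\]
In the contribution of the middle term, replace $a_0e^{i\xi\cdot z}$ by $e^{i\xi\cdot w}$, at a cost $O_1(R^{m+1}\delta^2)$. Integration by parts shows that
\begin{multline*}
\int_{B_1}\big(c_1|w|^2+c_2(\xi\cdot w)^2+ic_3\,\xi\cdot w\big)e^{i\xi\cdot w}d\xi\\
=c_4\int_\Sigma i(\omega\cdot w)e^{i\omega\cdot w}d\omega+O_1(R^m),
\end{multline*}
with $c_4=-c_1-c_2$. Put $e_u'=\partial_re_{ru}|_{r=1}$. By Lemma~\ref{lem:curv}, up to an error tending to $0$ in trace norm,
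\[
A=A_0+\cE G_p\cE^*+B+B^*,\qquad B(u,v)=c_4\la^{-2}\bra e_v,e_u'\ket .
\]

Lemma~\ref{lem:fermi} represents $\cE G_p\cE^*$ by an operator $Z_1$ with $\|Z_1\|_2^2\le CR^{m+1}\delta^2\to0$. For $B$, let $\gamma=\la(\one_{[1-1/\la,1]}-\one_{[1,1+1/\la]})$ and
\[
Z_2\phi(u)=c_4\la^{-2}\int_0^\infty\gamma(r)\bra\widehat\phi(r\,\cdot),e_u'\ket\,dr .
\]
We have $\|e_u'\|\le CR$, and $\|e_{rv}-e_v\|\le CR/\la$ on the support of $\gamma$. A kernel $\bra\psi_v,\psi_u'\ket$ on $B_R$ has trace norm at most $|B_R|\sup\|\psi_v\|\sup\|\psi'_u\|$. Hence
\[
\|Z_2\|_2^2+\|Z_2P\iota-B\|_1+\|Z_2\iota\|_1\le CR^{m+2}/\la^3\to0 .
\]
Apply Lemma~\ref{lem:perturb} with $Z=Z_1+Z_2$.
\end{proof}

Let $\nu_r$ be the law of $\{u/r:u\in\Xi\}\cap B_1$. We now take $\chi(u)=(1-|u|^2)_+^{1/2}$ and $Y=2\sum_u\chi(u)$. Since $\widehat\chi(\zeta)=O(|\zeta|^{-(m+2)/2})$, we have $\chi\in H^{1/2}(\R^m)$. Since $2\int\chi$ is the volume of the unit ball of $\R^{m+1}$,
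\begin{equation}\label{eq:mean}
\bE_{\nu_r}Y=\frac{2r^m}{(m+1)!}.
\end{equation}
The next lemma says that varying $r$ amounts to reweighting by an exponential of $Y$.

\begin{lem}\label{lem:score}
As $r\to\infty$, $\Var_{\nu_r}Y=O(r^{m-1})$ and, in variation norm,
\[
\partial_r\nu_r=(Y-\bE_{\nu_r}Y)\,\nu_r+o(r^{(m-1)/2}).
\]
\end{lem}

\begin{proof}
Consider finite sums $a(u,\xi)=\sum_ja_j(u)q_j(\xi)$, where each $q_j$ is a polynomial and either $a_j\in C_c^\infty$, or $a_j=\chi$ and $q_j$ is constant. Put
\[
\Op_r(a)=\frac12\sum_j\big(a_j(\cdot/r)q_j(-i\nabla)+q_j(-i\nabla)a_j(\cdot/r)\big).
\]
Its kernel in Fourier variables is $\frac12(2\pi)^{-m/2}r^m\sum_j\widehat a_j(r(\xi-\xi'))(q_j(\xi)+q_j(\xi'))$. Substitute $\xi=\xi'+\zeta/r$. The set $\{\xi':|\xi'|<1<|\xi'+\zeta/r|\}$ has volume at most $C|\zeta|/r$. Lebesgue measure on this set, multiplied by $r$, converges weakly to $(\zeta\cdot\omega)_+d\omega$ on $\Sigma$. By dominated convergence,
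\begin{equation}\label{eq:HS}
\frac{\|Q\Op_r(a)P\|_2^2}{r^{m-1}}\to\frac1{(2\pi)^m}\int_\Sigma\int_{\R^m}|\widehat a(\zeta,\omega)|^2(\zeta\cdot\omega)_+\,d\zeta\,d\omega .
\end{equation}
The choice $a=2\chi$ gives the variance bound.

Define $a_*\in L^2(\Sigma;H^{1/2})$ by $\widehat a_*(\zeta,\omega)=-i\sgn(\zeta\cdot\omega)\widehat\chi(\zeta)$. This is the Hilbert transform of $\chi$ along lines of direction $\omega$. The Hilbert transform of $(\ell^2-t^2)_+^{1/2}$ equals $t$ on $(-\ell,\ell)$. Therefore $a_*(u,\omega)=u\cdot\omega$ for $u\in B_1$.

Fix a real $\psi\in C_c^\infty(\R^m)$ equal to $1$ on $B_1$. By dilation, truncation and mollification, $C_c^\infty(\R^m\setminus\overline{B_1})$ is dense in the space of $H^{1/2}$ functions vanishing on $B_1$. Polynomials are dense in $L^2(\Sigma)$. Approximating $a_*-\psi(u)\,u\cdot\omega$, we obtain for each $\gamma>0$ a sum $a$, with real $a_j\in C_c^\infty$ and real $q_j$, such that
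\[
a(u,\xi)=u\cdot\xi\quad(u\in B_1,\ \xi\in\R^m),\qquad\|a-a_*\|_{L^2(\Sigma;H^{1/2})}\le\gamma .
\]
Since $i\widehat a_*=\widehat\chi$ where $\zeta\cdot\omega>0$, \eqref{eq:HS} shows that $V=Q\Op_r(ia-\chi)P$ satisfies $\|V\|_2\le C\gamma r^{(m-1)/2}$ for large $r$.

Fix $r$ and transport all laws to $B_r$, so that $\nu_r=\mu_{A_0}$. Let $\mu'$ be the differential of $A\mapsto\mu_A$ at $A_0$. The law $\nu_{r'}$ has kernel $(r'/r)^mK(r'w/r)$, whose derivative at $r'=r$ is $(mK+w\cdot\nabla K)/r$. The differential operator $S=i\Op_r(a)$ is skew-symmetric and equals $(u\cdot\nabla+m/2)/r$ on $B_r$. So this derivative is the kernel of $\iota^*(SP+(SP)^*)\iota$, and
\[
\partial_r\nu_r=\mu'\big[\iota^*(QSP+(QSP)^*)\iota\big].
\]

Put $\chi_r=\chi(\cdot/r)$. By \eqref{eq:fredholm}, the law $\nu_r$ reweighted by $e^{tY}$ is the DPP of $e^{t\chi_r}A_0(1+(e^{2t\chi_r}-1)A_0)^{-1}e^{t\chi_r}$. Differentiating at $t=0$ gives
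\[
(Y-\bE_{\nu_r}Y)\nu_r=\mu'\big[\iota^*(Q\chi_rP+P\chi_rQ)\iota\big].
\]

The difference of these two measures is $\mu'[\iota^*(V+V^*)\iota]$. It is the derivative at $t=0$ of $\mu_{A_t}$, where $A_t=\iota^*e^{t(V-V^*)}Pe^{-t(V-V^*)}\iota$. Lemma~\ref{lem:perturb} applies to $A_t$ with $Z=t\iota^*(V-V^*)$ and $\|D\|_1\le Ct^2\|V\|_2^2$. Hence the difference has norm at most $C\|V\|_2\le C\gamma r^{(m-1)/2}$. Since $\gamma$ is arbitrary, the lemma follows.
\end{proof}

The last step is an instance of Le Cam's local asymptotic normality.

\begin{proof}[Proof of Theorem~\ref{thm:profile}]
For large $\la$ we have $\cX_\la=\cX_{\la'}$ with $\la'=\la+\theta_\la$. Apply Lemma~\ref{lem:matched} to $\la'$ and the radius $R\la'/\la$. With $\widetilde\nu_\tau=\nu_{R+\tau R^{-(m-1)/2}}$, this gives
\[
D_p(\la,R)=\dTV(\widetilde\nu_{\tau_\la},\widetilde\nu_0)+o(1),\qquad\tau_\la=\theta_\la R^{(m+1)/2}/\la .
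\]
By Example~\ref{ex:sphere}, $|\tau_\la|\to\theta t$.

Put $X=R^{-(m-1)/2}(Y-\bE_{\nu_R}Y)$ and $\sigma^2=2m/(m+1)!$. The following statements hold uniformly for bounded $\tau$. By \eqref{eq:mean} and Lemma~\ref{lem:score}, under $\widetilde\nu_\tau$ the variable $X$ has mean $\sigma^2\tau+o(1)$ and bounded variance, and
$\partial_\tau\widetilde\nu_\tau=(X-\sigma^2\tau)\widetilde\nu_\tau+o(1)$.
Integrating this equation, we obtain for each fixed $N$
\begin{equation}\label{eq:LAN}
\one_{\{|X|\le N\}}\widetilde\nu_\tau=\one_{\{|X|\le N\}}e^{\tau X-\sigma^2\tau^2/2}\,\widetilde\nu_0+o(1)
\end{equation}
in variation norm. Also $\widetilde\nu_\tau(|X|>N)\le C/N^2$.

It follows that every subsequential limit law of $X$ under $\widetilde\nu_0$ has Laplace transform $e^{\sigma^2\tau^2/2}$. So $X$ converges in law to a centered Gaussian variable $X_\infty$ of variance $\sigma^2$. Using \eqref{eq:LAN} again and letting $N\to\infty$, we get
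\[
D_p(\la,R)\to\frac12\bE\big|e^{\theta tX_\infty-\sigma^2\theta^2t^2/2}-1\big|=\erf\Big(\frac{\sigma\theta t}{2\sqrt2}\Big).\qedhere
\]
\end{proof}

\section{Concluding remarks}

Three problems are left open here.

\begin{enumerate}
\item For $m\ge4$, curvature alone would allow radii up to $\la^{4/(m+5)}$. Is this range attained on curved manifolds whose Weyl remainder is small enough?

\item For $m=2,3$, the operator $G_p$ contributes at the critical radius. Its symbol depends on the direction $\omega$, and the proof of Lemma~\ref{lem:score} does not apply to it. What replaces Theorem~\ref{thm:profile} in these dimensions?

\item On a surface, can one go beyond $\la^{4/7}$ by replacing $\Xi$ with the corresponding process on the space form that has the same curvature at $p$?
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{AY} H. Araki and S. Yamagami, An inequality for Hilbert-Schmidt norm, Comm. Math. Phys. \textbf{81} (1981), 89--96.

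\bibitem{Bar} Y. Baraud, Estimation of the density of a determinantal process, arXiv:1201.6551.

\bibitem{Be} P. B\'erard, On the wave equation on a compact Riemannian manifold without conjugate points, Math. Z. \textbf{155} (1977), 249--276.

\bibitem{BD} J. Breuer and M. Duits, The Nevai condition and a local law of large numbers for orthogonal polynomial ensembles, Adv. Math. \textbf{265} (2014), 441--484.

\bibitem{CH15} Y. Canzani and B. Hanin, Scaling limit for the kernel of the spectral projector and remainder estimates in the pointwise Weyl law, Anal. PDE \textbf{8} (2015), 1707--1731.

\bibitem{DL} A. Deleporte and G. Lambert, Universality for free fermions and the local Weyl law for semiclassical Schr\"odinger operators, arXiv:2109.02121.

\bibitem{GA} P. Garc\'ia Arias, Equidistribution of point processes on compact manifolds for $p$-Wasserstein metrics, arXiv:2612.29069.

\bibitem{HT} X. Han and M. Tacy, Equidistribution of random waves on small balls, arXiv:1611.05983.

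\bibitem{Hol} A. S. Holevo, On estimates of trace-norm distance between quantum Gaussian states, arXiv:2408.11400.

\bibitem{H68} L. H\"ormander, The spectral function of an elliptic operator, Acta Math. \textbf{121} (1968), 193--218.

\bibitem{HKPV} J. B. Hough, M. Krishnapur, Y. Peres and B. Vir\'ag, Determinantal processes and independence, Probab. Surv. \textbf{3} (2006), 206--229.

\bibitem{KS} M. Katori and T. Shirai, Local universality of determinantal point processes on Riemannian manifolds, Proc. Japan Acad. Ser. A Math. Sci. \textbf{98} (2022).

\bibitem{MM} E. S. Meckes and M. W. Meckes, Self-similarity in the circular unitary ensemble, arXiv:1507.05876.

\bibitem{NIST} F. W. J. Olver et al. (eds.), \emph{NIST Handbook of Mathematical Functions}, Cambridge University Press, 2010.

\bibitem{PS} R. T. Powers and E. St{\o}rmer, Free states of the canonical anticommutation relations, Comm. Math. Phys. \textbf{16} (1970), 1--33.

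\bibitem{ST} T. Shirai and Y. Takahashi, Random point fields associated with certain Fredholm determinants I, J. Funct. Anal. \textbf{205} (2003), 414--463.

\bibitem{So14} C. D. Sogge, \emph{Hangzhou Lectures on Eigenfunctions of the Laplacian}, Ann. of Math. Stud. 188, Princeton University Press, 2014.

\bibitem{So16} C. D. Sogge, Localized $L^p$-estimates of eigenfunctions: a note on an article of Hezari and Rivi\`ere, arXiv:1503.07238.

\end{thebibliography}
\end{document}
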